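# On optimal placements of many vertices in the Manhattan plane: a tight bound under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grid arrangement; Weighted sum of distances; Quadratic assignment; Exponential Time Hypothesis

## Abstract

The $m$ vertices of a graph are to be placed on the $m$ points of a square grid such that the total Manhattan length of the edges, called the spread, is minimized. On a line, dynamic programming solves this problem in $2^m m^{O(1)}$ time. We show that in the plane no algorithm runs in $2^{o(m\log m)}$ time unless the Exponential Time Hypothesis (ETH) fails, even for unweighted graphs. Under ETH, exhaustive search is thus optimal up to a constant factor in the exponent. For polynomially bounded edge weights, and again under ETH, we get the same tight bound in the infinite grid and in the continuous plane with unit safety distances, and the tight bound $h^{\Theta(m)}$ for grids with a sufficiently large fixed number $h$ of rows. In contrast, on a fully occupied rectangular grid, a $(1+\varepsilon)$-approximation with $\varepsilon\le 1/2$ can be found in $(1/\varepsilon)^{O(m)}$ time, up to a polynomial factor.

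## 1. Introduction

Consider $m$ vertices with non-negative weights on their pairs. We want to put them on points of the plane such that the *spread*, that is, the weighted sum of their Manhattan distances, becomes as small as possible. To keep the vertices apart, one may demand that they fill a given rectangular grid, that they occupy distinct points of the infinite grid, or that any two of them respect a safety distance. In each case, a search through $2^{O(m\log m)}$ configurations finds an optimum. We ask whether substantially less time suffices, for instance $O(c^m)$ for some constant $c$.

Damaschke, Ekstedt and Salman [6] study this problem for factory layout planning, where optimal solutions are wanted because a layout is used for a long time. They prove NP-completeness when some vertices are placed in advance, give a quadratic algorithm for one new vertex, and suggest studying the complexity as a function of $m$. The version on a rectangular grid is a classical case of the quadratic assignment problem, going back to Steinberg [17] and to Nugent, Vollmann and Ruml [11]. Steinberg's instance on a $4\times 9$ grid resisted solution for 40 years [3]. The problem is also known as two-dimensional arrangement; see [12] for exact methods and [8,14] for approximations.

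A single row can be laid out in $2^m m^{O(1)}$ time by dynamic programming on subsets [13]. At the other extreme, Cygan et al. [5] showed that quadratic assignment has no $2^{o(m\log m)}$-time algorithm under the Exponential Time Hypothesis (ETH), which answered a question of Woeginger [19]. Their proof goes through subgraph isomorphism and encodes the instance in both the weights and the distances. On a grid, the distances are fixed. Socała [16] proved the same lower bound for channel assignment, where the instance is encoded in individual, exponentially large minimum distances. For recognizing subgraphs of the grid, ETH excludes $2^{o(\sqrt m)}$ time [10]. We are not aware of an earlier result that excludes $O(c^m)$ time for the Manhattan grid. Such an algorithm might even seem plausible: the spread is the sum of a horizontal and a vertical part, each part alone can be minimized in $2^m m^{O(1)}$ time, and the parts interact only because two vertices cannot share a point.

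Our results are as follows.

In Sections 3 and 4 we prove the main result (Theorem 6). A 3-SAT formula of length $N$ can be transformed in polynomial time into an equivalent instance on a square grid with only $O(N/\log N)$ vertices, all weights being 0 or 1. Hence ETH excludes $2^{o(m\log m)}$ time. As in [5,16], a permutation stores $\Theta(\log m)$ bits per vertex. The new difficulty is to read and compare these bits by Manhattan distances alone. Section 3 does this under the assumption that every vertex is confined to a short segment of grid points. Section 4 enforces the confinement by unweighted edges.

In Section 5 we allow polynomially bounded weights. We transfer the lower bound to the infinite grid and to the continuous plane with unit safety distances. For every sufficiently large fixed number $h$ of rows, we show that ETH implies the lower bound $h^{\Omega(m)}$. None of our reductions uses vertices that are placed in advance. The dependence on the number of such vertices is a separate question, which we do not settle.

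In Section 6 we record matching upper bounds, which follow by standard methods. We also show that, on a fully occupied rectangular grid, every fixed relative error can be achieved in single-exponential time. There, under ETH, the factor $\log m$ in the exponent is the price of exactness.

## 2. Notation

We write $d$ for the Manhattan distance and $\langle\cdot,\cdot\rangle$ for the inner product. A *board* is the set of grid points in an axis-parallel rectangle. Given weights $w(u,v)$ on the unordered pairs of vertices, the *spread* of a placement $\pi$ is

$$\sum_{\{u,v\}} w(u,v)\,d(\pi(u),\pi(v)).$$

For a simple graph $G$, the *length* $\operatorname{len}_G(\pi)$ is the spread with weight 1 on the edges of $G$ and weight 0 elsewhere. The $O^*$ notation suppresses factors polynomial in the input size.

**BoardSpread**
*Given:* $m$ vertices, non-negative integer weights on their pairs, and a board with $m$ points.
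*Find:* a bijection from the vertices to the board with minimum spread.

In **GridSpread** no board is given, and the vertices must be placed on distinct points of $\mathbb Z^2$. In **UnitSpread** they may be placed anywhere in the plane, at pairwise Manhattan distances at least 1. This is the problem MinSpread of [6] without placed vertices and with all safety distances equal to 1.

In our constructions, every vertex is named after a point, called its *home*. A placement on a board is then a permutation of the board. The sum of all pairwise distances on a board is the same for all placements. Therefore, maximizing the spread for integer weights $w$ of any sign is equivalent to BoardSpread with the weights $\max w-w$. In particular, maximizing the length of a graph is equivalent to minimizing the length of its complement.

By a *formula* we mean a CNF formula with exactly three literals per clause (repetitions allowed) and at most four occurrences of every variable. If it has $N$ variables, it has at most $4N/3$ clauses. Any 3-CNF formula can be brought into this form with linear growth, by giving each occurrence its own variable and linking the copies by a cycle of clauses $(\neg x_i\vee x_{i+1}\vee x_{i+1})$; compare [18]. By the sparsification lemma [9], ETH thus implies that, for some $c_0>0$, satisfiability of such formulas cannot be decided in $O(2^{c_0N})$ time.

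## 3. Encoding a formula in a partitioned board

### 3.1. Preparations

A *segment* with direction $\delta$ is a set $\{q,q+\delta,\dots,q+j\delta\}$ of grid points, where $j\ge0$ and $\delta$ has coprime integer entries. A *plan* with tile size $L$ is a board that is cut into *tiles* of $L\times L$ points, together with a partition of every tile into segments, called *groups*. The groups of one tile must have a common direction, with entries of absolute value at most $L$. A placement *obeys* the plan if it maps every group onto itself.

The first lemma lets a permutation store independent symbols. It is a variant, with a different construction, of an idea in [16, Section 2].

**Lemma 1.** *Let $p$ be a prime, $U$ a set with $|U|\ge 2p^2$, and $C$ a set with $|C|\le p^2$. In polynomial time we can construct a function $\operatorname{sym}:C\times U\to\mathbb F_p$ such that, for every $\sigma:C\to\mathbb F_p$, some injection $\iota:C\to U$ satisfies $\operatorname{sym}(c,\iota(c))=\sigma(c)$ for all $c\in C$.*

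**Proof.** Give every $u\in U$ a label $(\xi_u,\eta_u)\in\mathbb F_p^2$, using every label at least twice. Give every $c\in C$ a slope $\lambda_c\in\mathbb F_p$, using every slope at most $p$ times. Define $\operatorname{sym}(c,u)=\eta_u-\lambda_c\xi_u$.

For a given $\sigma$, the labels that are suitable for $c$ form a line with slope $\lambda_c$. A subset of $C$ with $j$ different slopes has at most $jp$ elements. Lines with different slopes share one point, so the lines of this subset cover at least $jp-\binom j2\ge jp/2$ labels. These belong to at least $jp$ elements of $U$. Now Hall's theorem yields $\iota$. □

The second lemma shows how distances can detect that two points share a row or column. An *offset* is one of the eight nonzero vectors $e\in\{-1,0,1\}^2$. Let $\chi(e)=1$ for the four diagonal offsets and $\chi(e)=-1$ for the others. A bracket $[\cdot]$ is 1 if its condition holds, and 0 otherwise.

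**Lemma 2.** *All grid points $q=(x,y)$ and $q'=(x',y')$ satisfy*

$$\sum_e\chi(e)\,d(q+e,q')=2[x=x']+2[y=y'].$$

**Proof.** With $z=x-x'$, the horizontal parts add up to $|z-1|-2|z|+|z+1|$. This is 2 for $z=0$, and 0 for all other integers. The vertical parts are symmetric. □

### 3.2. The construction

For a prime $p\ge 3^{50}$ we define

$$t=p^2,\qquad r=\lfloor\log_3p\rfloor,\qquad D=21t^4,\qquad L=3t(D+1).$$

Note that $D$ is an odd multiple of 3, that $50\le r\le t/4$, and that $L\le 64p^{10}$.

**Proposition 3.** *Let a formula with $N$ variables, a prime $p\ge3^{50}$, and positive integers $a,b$ with $abL^2r\ge 5000N$ be given. In time polynomial in $abL^2$ we can construct a plan with tile size $L$ that is $2a$ tiles wide and $2b$ tiles high, a simple graph $H$ of maximum degree at most $L$ on its points, and an integer $\tau$, with the following property. The formula is satisfiable if and only if some placement $\pi$ that obeys the plan has $\operatorname{len}_H(\pi)\ge\tau$.*

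**Proof.** *Step 1: The plan.* Certain groups will be called *registers*, and certain points in them *cells*. We divide the board into four zones of $a\times b$ tiles.

In every tile of the lower left zone, with local coordinates from $0$ to $L-1$, consider the points

$$\bigl(iD+3i'+1,\ \ j(D+1)+3j'+1\bigr),\qquad 0\le i,j<3t,\quad 0\le i',j'<D/3.$$

The $3\times3$ blocks centered at these points are disjoint and lie in the tile. For fixed $i',j'$ and a fixed difference $i-j$ with $|i-j|<t$, the points form a segment with direction $(D,D+1)$. We call it a *long register*. Every long register $A$ becomes a group, and so does $A+e$ for every offset $e$. The points with $t\le i,j<2t$ are the *crossing cells*.

A column or row is *active* if it contains a crossing cell. There are $k_1=atD/3\ge aL/10$ active columns and $k_2=btD/3\ge bL/10$ active rows. Every active column meets every active row in a crossing cell. Active columns are at least 3 apart, and so are active rows.

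In every tile of the upper left zone we cut each row into $D+1$ segments of $3t$ consecutive points, called *short registers*. Since $D+1$ is even, we can arrange them in pairs of neighbors, called *twins*. The points of this zone in active columns are the *variable cells*. In the lower right zone we do the same with rows and columns exchanged, which defines vertical short registers and the *clause cells*. All remaining points are singleton groups.

Every register has between $2t$ and $3t$ points, of which at most $t$ are cells. Two twins together occupy $6t\le D$ consecutive points of a row or column that misses the lower left zone. This implies:

(∗) For a long register $A$ and twins $B,B'$, at most one pair in $A\times(B\cup B')$ lies in a common row or column.

*Step 2: Storing the formula.* We have $k_1k_2r\ge50N$. Distribute the variables evenly over the active columns. Each column gets at most $k_2r/50+1\le k_2r/25$ variables. Then assign the clauses, one at a time, to active rows. Every occurrence of a variable in a clause is *stored* in the crossing cell where the column of the variable meets the row of the clause.

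We can keep at most $k_1r$ clauses in every row and at most $r$ occurrences in every crossing cell. Indeed, when the next clause arrives, at most $(4N/3)/(k_1r)<k_2/25$ rows are full. Each of the at most three columns of its variables stores at most $4k_2r/25$ occurrences. Hence at most $8k_2/25$ crossing cells of such a column store $r-2\ge r/2$ or more. Altogether, fewer than $k_2$ rows are excluded.

Every active column has $bL\ge k_2$ variable cells, and every active row has $aL\ge k_1$ clause cells. So we can store every variable in a variable cell of its column and every clause in a clause cell of its row, with at most $r$ objects per cell.

Fix a surjection from $\mathbb F_p$ onto $\{1,2,3\}^r$. Through it, a *symbol* from $\mathbb F_p$ in a cell gives a value in $\{1,2,3\}$ to every object stored there. For variables and occurrences, we read 1 as true and the other values as false.

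Let $c$ be a crossing cell and $c'$ a variable or clause cell. If $c$ stores an occurrence whose variable or clause is stored in $c'$, we create one *constraint* on the symbols of $c$ and $c'$. For all such occurrences it demands the following.

- If $c'$ is a variable cell, the occurrence has the same value as its variable.
- If $c'$ is a clause cell, the clause has value $i$, and the occurrence is its $i$-th literal, then the value of the occurrence makes this literal true.

The formula is satisfiable if and only if some choice of symbols satisfies all constraints. The two cells of a constraint share a row or column. Every cell is in at most $4r$ constraints, hence every register is involved in at most $4rt\le t^2$ constraints.

Apply Lemma 1 to every register, where $U$ consists of its vertices and $C$ of its cells. In a placement that obeys the plan, a cell $c$ occupied by $u$ *shows* the symbol $\operatorname{sym}(c,u)$. By Lemma 1, every choice of symbols is shown by some such placement.

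*Step 3: Signed weights.* For every vertex $u$ of a long register and every offset $e$, let $w(u,u+e)=1$.

Next consider a constraint on $c\in A$ and $c'\in B$, where $A$ is a long register and $B$ a short register. Let $B'$ be the twin of $B$, and fix a bijection $v\mapsto v'$ from $B$ to $B'$. For every $(u,v)\in A\times B$, we *mark* the pair $(u,v)$ if the symbols $\operatorname{sym}(c,u)$ and $\operatorname{sym}(c',v)$ violate the constraint. Otherwise we mark $(u,v')$. The purpose of the twin is that every $u\in A$ gets exactly $3t$ marked pairs from this constraint. By (∗), no other constraint marks pairs in $A\times(B\cup B')$.

For every marked pair $(u,v)$ and every offset $e$, let $w(u+e,v)=\chi(e)$. All other weights are 0.

Call a placement *synchronized* if it obeys the plan and satisfies $\pi(u+e)=\pi(u)+e$ for all $u$ in long registers and all offsets $e$. In such a placement, every vertex of a long register has total distance 12 to its eight companions. By Lemma 2 and (∗), a marked pair $(u,v)$ of the above constraint contributes 2 to the spread if $\pi(u)=c$ and $\pi(v)=c'$, and 0 otherwise. In the former case $v\in B$, so the constraint is violated. Let $m_0$ be the number of vertices in long registers. We conclude that a synchronized placement has the spread

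$$12m_0+2\cdot(\text{number of constraints violated by the shown symbols}).\tag{1}$$

*Step 4: Synchronization.* Let $\pi$ obey the plan. Fix a long register $A$ and an offset $e$, and redefine $\pi(u+e):=\pi(u)+e$ for all $u\in A$. The result still obeys the plan. We claim that the spread does not increase.

Distinct points of $A$ have distance at least $2D+1$. Hence, for every vertex $u+e$ that actually moves, its distance to $\pi(u)$ drops from at least $2D-1$ to at most 2.

All other weights at $A+e$ come from the at most $t^2$ constraints that involve $A$. Consider one of them, with $c',B,B'$ as above. Up to the sign $\chi(e)$, its contribution at $A+e$ is

$$3t\sum_{q\in A+e}d(q,c')\ +\ \sum_{u\in A}\ \sum_{v\in B\cup B':\ (u,v)\text{ marked}}\bigl(d(\pi(u+e),\pi(v))-d(\pi(u+e),c')\bigr).$$

The first sum does not depend on the placement. The inner sum for $u$ has absolute value at most $3t\cdot6t$, and it changes only if $u+e$ moves. So all constraints together add at most $36t^4$ per moved vertex. This is less than $2D-3$, which proves the claim.

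Repeating this for all $A$ and $e$ synchronizes the placement. By (1), the formula is satisfiable if and only if some placement that obeys the plan has spread at most $12m_0$.

*Step 5: The graph.* There are no nonzero weights inside a group. Between two groups, the nonzero weights, if any, are all $1$ or all $-1$. In the case $-1$, the pairs of weight $-1$ become edges of $H$. In the case $1$, the pairs of weight $0$ between the two groups become edges of $H$.

The sum of all distances between two groups is the same in all placements that obey the plan. For these placements, $\operatorname{len}_H$ is therefore a computable constant minus the spread. Let $\tau$ be this constant minus $12m_0$. Finally, a group has nonzero weights to at most $16t^2$ other groups, so all degrees are at most $48t^3\le L$. □

## 4. The hardness result for unweighted graphs

### 4.1. Preparations

First we show that a plan can be enforced by affine rewards. That such rewards enforce the cells of their upper envelope is a well-known principle, see [1]. We need a quantitative version with small gradients.

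**Lemma 4.** *Consider a plan with tile size $L\ge2$ inside $[0,K]^2$, where $K\ge L$. In polynomial time we can construct an affine function $f_A$ for every group $A$, such that*

$$f_{A'}(q)-f_A(q)\ \ge\ 2L\,d(q,q_0)\qquad\text{for all groups } A\ne A',\ q\in A',\ q_0\in A.\tag{2}$$

*The gradients have even integer entries of absolute value $O(L^7K)$, and $|f_A|=O(L^7K^2)$ on $[0,K]^2$.*

**Proof.** Consider a tile $T$ with direction $\delta$, and let $\varphi(q)=2L^2\det(\delta,q)+\langle\delta,q\rangle$. The second term varies by less than $2L^2$ on $T$. So $\varphi$ sorts the points of $T$ first by their line in direction $\delta$, and then along this line. The groups $A_0,A_1,\dots$ of $T$ are consecutive intervals in this order. Put $\theta_i=\min\varphi(A_i)-1/2$ and

$$g_{A_j}=2\sum_{i=1}^j(\varphi-\theta_i).$$

For $q\in A_j$ we get $g_{A_j}(q)\ge0$, and $g_{A_j}(q)\ge g_{A_i}(q)+1$ for all $i\neq j$. With $o_T$ denoting the center of $T$, define for every group $A\subseteq T$

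$$\psi_T(q)=\|q\|_2^2-\|q-o_T\|_2^2,\qquad f_A=4L^2\,(g_A+21L^5\psi_T).$$

The function $\psi_T$ is affine with the integer gradient $2o_T$, and the entries of the gradient of $\varphi$ are at most $3L^3$ in absolute value. This gives the claimed size bounds.

If $A$ and $A'$ are in the same tile, then (2) follows from $d(q,q_0)\le2L$. Otherwise let $A\subseteq T$, $A'\subseteq T'$, and $\rho=d(o_T,o_{T'})\ge L$. All points of $T$ are within distance $3\rho$ of $q$. Hence $|\varphi(q)-\theta_i|\le10L^3\rho$ for the function and thresholds of $T$, and $|g_A(q)|\le20L^5\rho$.

For every integer $j$ and $|\xi|\le(L-1)/2$ we have $(jL+\xi)^2-\xi^2\ge|j|L$. Applied to both coordinates, this yields $\psi_{T'}(q)-\psi_T(q)\ge\rho$. Together with $g_{A'}(q)\ge0$ we obtain $f_{A'}(q)-f_A(q)\ge4L^2\rho\ge2L\cdot3\rho$. □

The length of an edge is an affine function of its endpoints as long as the signs of their coordinate differences are known. In order to control these signs, we use a dense graph that pushes the vertices into prescribed quadrants.

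Consider a $2K\times2K$ board. We shift it such that its center is the origin, so all coordinates are halves of odd integers. Let $G_0$ be the graph that joins two vertices whenever their homes lie in opposite quadrants, and let $\mu$ be its length under the identity placement. For a placement $\pi$, the *depth* $\operatorname{dep}(v)$ is the sum of the absolute values of those coordinates of $\pi(v)$ whose sign differs from that at the home of $v$.

**Lemma 5.** *If all depths are zero, then $\operatorname{len}_{G_0}(\pi)=\mu$. Moreover, for every constant $C$ and all sufficiently large $K$, every placement $\pi$ with $\operatorname{len}_{G_0}(\pi)\ge\mu-CK^{9/2}$ can be composed with a symmetry of the board such that afterwards*

$$\operatorname{len}_{G_0}(\pi)\le\mu-\frac{K^2}{6}\sum_v\operatorname{dep}(v).$$

**Proof.** Number the quadrants cyclically, and let class $i$ consist of the $K^2$ vertices with home in quadrant $i$. Consider the $4K$ half-planes $\pm x>j$ and $\pm y>j$, for $j=0,\dots,K-1$. If such a half-plane $U$ receives $s_i$ vertices of class $i$, then the number of edges leaving it is

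$$K^2(s_1+s_2+s_3+s_4)-2\,\omega(U),\qquad\text{where }\ \omega(U)=s_1s_3+s_2s_4.$$

The length of $G_0$ is the sum of these numbers, with a factor $1/2$ for $j=0$. The first term does not depend on $\pi$, and all $\omega(U)$ vanish if all depths are zero. This proves the first assertion, and also

$$\mu-\operatorname{len}_{G_0}(\pi)\ge\sum_U\omega(U).\tag{3}$$

By (3) and the assumption, some half-plane $x>j$ with $j<K^{3/4}$ has $\omega=O(K^{15/4})=o(K^4)$. In this half-plane, both $\min(s_1,s_3)$ and $\min(s_2,s_4)$ are $o(K^2)$. Hence, up to $o(K^2)$ vertices, the right half of the board is occupied by two cyclically adjacent classes. The same holds for the upper half. The two halves have $K^2$ points in common, so these two pairs share exactly one class. Thus every quadrant is occupied by one class up to $o(K^2)$ vertices, and opposite quadrants have opposite classes. After a symmetry of the board, all but $o(K^2)$ vertices are in their home quadrants.

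Now every half-plane $U$ with $j\le K/2$ contains at least $K^2/3$ vertices of each of the two classes whose quadrants it meets. Therefore, every vertex of the other two classes in $U$ contributes at least $K^2/3$ to $\omega(U)$. A coordinate with wrong sign and absolute value $z<K$ is counted in this way by at least $z/2$ half-planes. The assertion follows from (3). □

### 4.2. The reduction

**Theorem 6.** *Given a formula with $N$ variables, we can construct in polynomial time a simple graph with $m=O(N/\log N)$ vertices, a square board with $m$ points, and a threshold, such that the formula is satisfiable if and only if the minimum spread is at most the threshold. Hence, unless ETH fails, BoardSpread cannot be solved in $2^{o(m\log m)}$ time, even on square boards and with all weights in $\{0,1\}$.*

**Proof.** We may assume that $N$ is sufficiently large. We construct a graph $\Gamma$ whose length shall be *maximized*, and output its complement.

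*Step 1: Parameters.* Choose a prime $p$ between $N^{1/700}$ and $2N^{1/700}$. Apply Proposition 3 with the smallest admissible $a=b$, to obtain a plan $R$, a graph $H$, and a number $\tau$. The side length of $R$ is $W=2aL$. Define

$$K=10W,\qquad S=\lceil K^{5/4}\rceil,\qquad E=\lceil K^{3/2}\rceil.$$

Since $r=\Theta(\log N)$, we have $K=\Theta(\sqrt{N/\log N})$. Furthermore, $L^7=O(N^{1/10})=o(K^{1/4})$.

We use the $2K\times2K$ board of Lemma 5, so $m=4K^2$. Let $Q$ be its positive quadrant. We put $R$ into the corner of $Q$ at the origin, and extend it to a plan of all of $Q$ by tiles of singletons. Lemma 4, which is not affected by the shift of the grid, provides functions $f_A$. Their gradients have entries of absolute value at most $S$, and $|f_A|\le EW/4$ on $Q$.

*Step 2: Rewards.* We introduce two further affine functions,

$$f^{\rm mid}(x,y)=E\,(x+y-5W/2),\qquad f^{\rm out}(x,y)=f^{\rm mid}(x,y)+E\,(x+y-17W).$$

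Let $P$ be the pointwise maximum of these two functions and all $f_A$. Every vertex $v=(x,y)\in Q$ gets a function $f_v$ with $f_v(v)=P(v)$, as follows.

- If $x+y\ge17W$, then $f_v=f^{\rm out}$, and we call $v$ an *anchor*.
- If the function $f_A$ of the group of $v$ attains the maximum at $v$, then $f_v=f_A$, and we call $v$ *inner*.
- In all other cases, $f_v=f^{\rm mid}$.

By (2) and the bound on $|f_A|$, all vertices with $x+y\le2W$ are inner, in particular those of $R$. All inner vertices have $x+y<3W$. Hence there are at least as many anchors as inner vertices.

For a point $q=(x,y)$ we write $\bar q=(|x|,|y|)$. A vertex $v$ outside $Q$ inherits its type, its function, and all numbers defined below from $\bar v$. Write

$$\nabla f_v=\alpha_v(1,1)+\beta_v(1,-1).$$

For inner vertices, $\alpha_v$ and $\beta_v$ are integers of absolute value at most $S$. For all others, $\beta_v=0$ and $\alpha_v\in\{E,2E\}$.

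*Step 3: The graph $\Gamma$.* For every inner $v\in Q$ choose a set $Z_v$ of $|\beta_v|$ anchors in $Q$. We go through the anchors cyclically, so that every anchor $z$ is chosen $\gamma_z\le S$ times. For all other vertices let $\gamma_v=0$.

If $\beta_v>0$, join $v$ to $(-x,y)$ for every $(x,y)\in Z_v$. If $\beta_v<0$, join $v$ to $(x,-y)$ for every $(x,y)\in Z_v$. Close this edge set under the reflections in both axes, and call the resulting edges *side edges*. Every inner vertex $v$ has $|\beta_v|$ side edges, and every anchor $z$ has $\gamma_z$.

Next let $k_v=3E-\alpha_v+\gamma_v$, which lies between $E$ and $4E$. We choose a set of *deleted edges* in $G_0$ that has degree $k_v$ at every vertex $v$. Opposite quadrants have the same sequence of numbers $k_v$. By the Gale–Ryser theorem [7,15], the required bipartite graph exists if, for every $j$, the sum of the $j$ largest $k_v$ in $Q$ is at most $\sum_{v\in Q}\min(k_v,j)$. For $j\ge4E$ this is trivial. For $j<4E$ the right-hand side is at least $K^2j/4\ge4Ej$. The graph can be found by a flow computation.

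The graph $\Gamma$ consists of $G_0$ without the deleted edges, the side edges, and $H$. These three parts join opposite, adjacent, and equal quadrants, respectively. Hence $\Gamma$ is simple.

*Step 4: The side edges and deleted edges realize the rewards.* Let $\pi$ be any placement. Write $\bar\pi(v)=\overline{\pi(v)}$, and let $\hat\pi(v)$ be the image of $\pi(v)$ under the sign changes that take $v$ to $\bar v$. Then $d(\hat\pi(v),\bar\pi(v))=2\operatorname{dep}(v)$. Define

$$\operatorname{loss}(v)=P(\bar\pi(v))-f_v(\bar\pi(v))\ge0.$$

For a side edge or deleted edge $uv$, let $\operatorname{sgn}(u-v)\in\{-1,1\}^2$ be the sign vector of the difference of the homes, and let

$$\operatorname{lin}(uv)=\langle\operatorname{sgn}(u-v),\ \pi(u)-\pi(v)\rangle\ \le\ d(\pi(u),\pi(v)).$$

In this expression, a deleted edge has the term $\langle(1,1),\hat\pi(v)\rangle$ at each end $v$. A side edge has the same term at its anchor, and the term $\operatorname{sgn}(\beta_v)\langle(1,-1),\hat\pi(v)\rangle$ at its inner end $v$. By the choice of $k_v$,

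$$\sum_{\rm side}\operatorname{lin}(uv)-\sum_{\rm deleted}\operatorname{lin}(uv)=\sum_v\langle\nabla f_v-3E(1,1),\ \hat\pi(v)\rangle.$$

Replacing $\hat\pi$ with $\bar\pi$ changes the right-hand side by at most $8E\sum_v\operatorname{dep}(v)$. The map $\bar\pi$ hits every point of $Q$ exactly four times. Hence, after the replacement, the right-hand side equals $C_1-\sum_v\operatorname{loss}(v)$, where $C_1$ does not depend on $\pi$.

It remains to bound the excess of the true lengths of the side edges over $\operatorname{lin}$. Call an inner vertex *stray* if it is placed at distance greater than $4W$ from the origin. Call an anchor *stray* unless it is placed in its home quadrant with both coordinates greater than $4W$ in absolute value. A side edge without a stray end has excess 0, and any other side edge has excess at most $8K$. So each stray vertex is responsible for at most $8KS=80WS\le EW/2$.

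A comparison with $f^{\rm mid}$ shows that a stray inner vertex has loss at least $EW$. If a stray anchor has a coordinate of absolute value at most $4W$, then it is within distance $14W$ of the origin, and its loss is at least $3EW$. Any other stray anchor has depth at least $4W$. The total excess is thus at most $\sum_v(\operatorname{loss}(v)/2+E\operatorname{dep}(v))$. Altogether,

$$\operatorname{len}_\Gamma(\pi)\le\operatorname{len}_{G_0}(\pi)+C_1+\operatorname{len}_H(\pi)+9E\sum_v\operatorname{dep}(v)-\frac12\sum_v\operatorname{loss}(v).\tag{4}$$

Call a placement *regular* if it maps every group of $R$ onto itself and fixes all other vertices. Then all depths and losses are zero, and every side edge and deleted edge has length $\operatorname{lin}$. So a regular placement satisfies

$$\operatorname{len}_\Gamma(\pi)=\mu+C_1+\operatorname{len}_H(\pi).\tag{5}$$

*Step 5: Some longest placement is regular.* Let $\pi$ maximize $\operatorname{len}_\Gamma$. The graphs $\Gamma$ and $G_0$ differ in $O(K^2E)$ edges, each of length at most $4K$. A comparison with the identity gives $\operatorname{len}_{G_0}(\pi)\ge\mu-O(K^{9/2})$. Since symmetries of the board preserve all lengths, we can assume that $\pi$ satisfies the inequality of Lemma 5.

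We define a regular placement $\pi'$. Those vertices of $R$ that $\pi$ places in their own group keep their positions. The other vertices of $R$ get the remaining points of their groups, and all vertices outside $R$ go home.

Consider a vertex $v\in R$ with group $A$ and $\pi(v)\notin A$. We have

$$d(\pi(v),\pi'(v))\le2\operatorname{dep}(v)+d(\bar\pi(v),\pi'(v)).$$

If $\bar\pi(v)\notin A$, then the last term is at most $\operatorname{loss}(v)/(2L)$, by (2). If $\bar\pi(v)\in A$, then $\operatorname{dep}(v)\ge1/2$, and the last term is at most $2L\le4L\operatorname{dep}(v)$. Since $H$ has maximum degree at most $L$, we get

$$\operatorname{len}_H(\pi)\le\operatorname{len}_H(\pi')+\frac12\sum_v\operatorname{loss}(v)+6L^2\sum_v\operatorname{dep}(v).$$

We insert this inequality and Lemma 5 into (4). Since $K^2/6\ge9E+6L^2$, we obtain

$$\operatorname{len}_\Gamma(\pi)\le\mu+C_1+\operatorname{len}_H(\pi')=\operatorname{len}_\Gamma(\pi').$$

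By (5) and Proposition 3, the formula is satisfiable if and only if the maximum length of $\Gamma$ is at least $\mu+C_1+\tau$. The number $\mu+C_1$ can be computed from (5) with the identity placement. Passing to the complement of $\Gamma$ completes the reduction. Finally, $m\log m=O(N)$, so a $2^{o(m\log m)}$-time algorithm would decide satisfiability in $2^{o(N)}$ time. □

## 5. Unbounded space and boards with few rows

Next we remove the board. Tying vertices to corners and blocking the half-integer points are ideas from [6, Theorem 1]. There the surrounding vertices are placed in advance, whereas here they have to hold themselves in position.

**Theorem 7.** *Unless ETH fails, neither GridSpread nor UnitSpread can be solved in $2^{o(m\log m)}$ time, even if the weights are bounded by a polynomial in $m$.*

**Proof.** Take an instance from Theorem 6 with the board $B=\{1,\dots,k\}^2$, where $m=k^2$ is large. Every placement on $B$ has spread at most $m^{5/2}$. We add $O(m)$ *frame* vertices, among them two vertices $z,z'$ whose homes are opposite corners of a rectangle containing $B$. Every original vertex is joined to $z$ and $z'$ with weight $m^3$. Every pair of frame vertices whose homes have distance 1 is called *heavy* and gets weight $m^{10}$.

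Call a placement *natural* if the frame is at home and the original vertices are on $B$. Its spread is a known constant plus the spread in the original instance. So it suffices to show that every optimal placement is natural, up to an isometry. In an optimal placement, let $\sigma$ be the sum of the amounts by which the distances of the heavy pairs exceed 1. A comparison with a natural placement gives $\sigma=O(m^{-5})$.

*GridSpread.* The frame consists of the two layers of grid points around $B$, and $z,z'$ are opposite outer corners. Since $\sigma$ is an integer, it is 0. Every unit square of the frame is then mapped to a unit square, and two squares with a common side are mapped to different sides of it. Hence the frame is at home, up to an isometry. An original vertex outside the frame would cost at least $2m^3$ extra, so all of them are on $B$.

*UnitSpread.* Let $\Lambda=\mathbb Z^2\cup(\mathbb Z+\frac12)^2$. The frame consists of all points of $\Lambda\setminus B$ within distance $3k$ of the origin. We take $z=(\frac12,\frac12)$ and $z'=(k+\frac12,k+\frac12)$. We claim that, after an isometry, every frame vertex is within distance $\eta=O(k\sigma)$ of its home.

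In the rotated coordinates $(x+y,x-y)$, the set $\Lambda$ becomes $\mathbb Z^2$, and $d$ becomes the maximum metric. Consider four frame vertices whose homes form a unit square in these coordinates. All six pairs are heavy, so after a translation the four positions lie in $[0,1+\sigma]^2$. Call a coordinate *low* if it is at most $\sigma$, and *high* if it is at least 1. Assign to each position the words in $\{\text{low},\text{high}\}^2$ that are compatible with it, where an intermediate coordinate is compatible with both letters. Any two positions have distance at least 1, so the four sets of words are disjoint. Hence they are singletons. This means that the positions are within $\sigma$ of the four corners of a unit square, in some order.

Now consider the ring of unit squares between the distances $3k-2$ and $3k$ from the origin. If the common side of two such squares were mapped to a diagonal, then the two image squares would coincide up to $O(\sigma)$. Six vertices would then be close to four points, which is impossible. For the same reason, the two image squares lie on different sides of their common side.

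Every square of the ring shares two perpendicular sides with other squares of the ring. So its corners keep their cyclic order, and the placement is within $\sigma$ of an isometry on this square. Neighboring squares have isometries with the same linear part, and their translations differ by $O(\sigma)$. Walking along the ring proves the claim for its vertices.

In the original coordinates, every other frame point lies on a horizontal or vertical line that misses $B$. The frame points $q_0,\dots,q_j$ on this line form a path of heavy pairs with both ends in the ring. Hence $d(\pi(q_i),q_0)\le i+\eta$ and $d(\pi(q_i),q_j)\le j-i+\eta$, for a suitable $\eta=O(k\sigma)$. These two inequalities imply $d(\pi(q_i),q_i)\le\eta$, and the claim is proved.

For every original vertex, the sum of its distances to $\pi(z)$ and $\pi(z')$ is at least $d(z,z')-2\eta$. If the vertex is farther than $3k$ from the origin, this sum is at least $d(z,z')+1$. Since $m^3(1-2m\eta)>m^{5/2}$, the latter case does not occur in an optimal placement.

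Thus every original vertex is within distance $1/2$ of a point $o$ of the frame or of $B$. Its distance to all frame homes is at least $1-\eta$, so $o\in B$. In rotated coordinates, the four grid neighbors of $o$ are frame homes, and this forces the vertex to be within $\eta$ of $o$. Different vertices get different points $o$. Moving the original vertices to these points and the frame to its home saves $m^{10}\sigma$ and costs only $O(m^4\eta)=O(m^5\sigma)$. Hence $\sigma=0$, and the placement is natural. □

Our construction also shows how the difficulty grows with the number of rows.

**Theorem 8.** *Assume ETH. There are constants $c>0$ and $h_0$ such that, for every fixed $h\ge h_0$, BoardSpread on boards with $h$ rows cannot be solved in $O(h^{cm})$ time, even if the weights are bounded by a polynomial in $m$.*

**Proof.** Choose a prime $p$ between $h^{1/10}/4$ and $h^{1/10}/2$. Then $L\le h/16$ and $r=\Theta(\log h)$. Apply Proposition 3 with $b=\lfloor h/(4L)\rfloor$ and the smallest admissible $a$. Take a board with $h$ rows and $\ell=2aL+2$ columns, put the plan between its first and last column, and make all other points singleton groups. If $N$ is large compared to $h$, then $\ell>h$ and $m=h\ell=O(N/\log h)$, with a hidden constant that does not depend on $h$.

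Lemma 4, applied after padding with singletons to complete tiles, yields functions $f_A$ that satisfy (2). With $A(v)$ denoting the group of $v$, consider

$$\Psi(\pi)=\operatorname{len}_H(\pi)+\sum_vf_{A(v)}(\pi(v)).$$

Suppose that we move all misplaced vertices to the free points of their own groups, over a total distance $\Delta$. By (2), the sum grows by at least $2L\Delta$, whereas $\operatorname{len}_H$ drops by at most $L\Delta$. So $\Psi$ is maximized by a placement that maps every group onto itself, and its maximum decides satisfiability. Such a placement fixes the corners $z_1=(0,0)$, $z_2=(\ell-1,0)$, $z_3$, $z_4$, listed in cyclic order.

On the board, an affine function with gradient $\alpha(1,1)+\beta(1,-1)$ equals $\alpha\,d(\cdot,z_1)-\beta\,d(\cdot,z_2)$ plus a constant. Hence, for placements that fix the corners, $\Psi$ is a constant plus a spread with polynomially bounded integer weights. Let $M$ be a polynomial bound that exceeds twice the absolute value of this spread for all placements. Add the weight $4\ell M$ to the pairs $z_1z_3$ and $z_2z_4$, and the weight $M$ to $z_1z_2$.

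In a placement of maximum spread, the first two pairs must occupy opposite corners, and then $z_1$ and $z_2$ must be the ends of a long side. So the corners are at home, up to a symmetry. As noted in Section 2, this maximization problem is equivalent to an instance of BoardSpread. Finally, $h^{cm}=2^{O(cN)}$, which contradicts ETH if $c$ is small enough. □

## 6. Upper bounds

The following bounds use only standard methods. They show that Theorems 6, 7 and 8 are tight up to constant factors in the exponents.

**Proposition 9.** *BoardSpread with $h$ rows can be solved in $O^*((2h)^m)$ time. GridSpread and UnitSpread can be solved in $O^*(2^{O(m\log m)})$ time.*

**Proof.** For BoardSpread, try all of the at most $h^m$ assignments of the vertices to the rows. An assignment determines the vertical part of the spread. The horizontal part is the sum, over all $j$, of the total weight between the first $j$ columns and the rest. We minimize it by dynamic programming, filling the board point by point and column by column. The state is the set of vertices used so far.

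For GridSpread, empty rows and columns can be removed, so it suffices to search an $m\times m$ board.

For UnitSpread, a placement is a point in $\mathbb R^{2m}$. Its feasibility depends only on its position relative to the $O(m^2)$ hyperplanes $\pm(x_u-x_v)\pm(y_u-y_v)=1$. Their arrangement has $m^{O(m)}$ faces, which can be listed by inserting one hyperplane at a time and solving linear programs. On the closure of each feasible face, minimizing the spread is again a linear program. □

Exponential-time approximations for arrangements on a line are studied in [2]. In the plane, allowing a small error removes the factor $\log m$ from the exponent. We round the distances in the manner of well-separated pair decompositions [4].

**Theorem 10.** *For $0<\varepsilon\le1/2$, a solution to BoardSpread with at most $1+\varepsilon$ times the minimum spread can be computed in $O^*((1/\varepsilon)^{O(m)})$ time.*

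**Proof.** Bisect the board recursively, always halving the longer side as evenly as possible. Consider a sub-board with $k$ columns and $h\le k$ rows, cut by a vertical line. On each side, number the columns $1,2,\dots$, starting at the cut. *Band* $i\ge0$ consists of the columns numbered $2^i,\dots,2^{i+1}-1$ on both sides. Cut each side of band $i$ into square *boxes* with $\lceil\varepsilon2^i/4\rceil$ points per side, allowing smaller boxes at the margins.

A box in band $i$ has diameter less than $\varepsilon2^i/2$. Two points on different sides of the cut, in bands $i$ and $i'$, have distance at least $\max(2^i,2^{i'})$. Define their *rounded distance* as the largest distance between their boxes. It is at least the true distance and exceeds it by a factor of at most $1+\varepsilon$. Every pair of points gets a rounded distance from the cut that separates it. So it suffices to minimize the rounded spread exactly.

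A recursive call receives a sub-board, its set of vertices, and a list of allowed points for every vertex. It tries all assignments of the vertices to the boxes that fill every box exactly. An assignment determines the rounded cost of all pairs across the cut. We intersect the list of every vertex with its box, and solve the two halves independently. A single point has cost 0 if its vertex is allowed there, and infinite cost otherwise.

Let us count the assignments. Bands $0,\dots,i$ together have at most $2^{i+2}h$ points. Choosing the vertex sets of the bands from the outside inwards therefore gives $2^{O(kh)}$ possibilities. Band $i$ has at most $2^{i+1}h$ points and at most $Ck/(\varepsilon^22^i)$ boxes, for a constant $C$. Thus the logarithm of the number of choices inside the bands is at most

$$\sum_{i:\ 2^i\le k}2^{i+1}h\,\log\frac{Ck}{\varepsilon^22^i}=O\bigl(kh\log(1/\varepsilon)\bigr).$$

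Each half has at most two thirds of the points. Up to polynomial factors, the time therefore satisfies $T(m)\le(1/\varepsilon)^{O(m)}\cdot2\,T(2m/3)$, which gives the claimed bound. □

## 7. Further research

The graphs in Theorem 6 are dense. We do not know whether unweighted graphs of bounded degree can be placed optimally in $2^{O(m)}$ time. It is also open whether the weights in Theorems 7 and 8 can be restricted to 0 and 1.

Lemma 2 is specific to the Manhattan metric. A similar lower bound for Euclidean distances on a board would need another way of comparing symbols.

The constants in our reductions are far too large to say anything about instances of practical size. For applications, it would be useful to know the smallest $c$ for which square boards can be handled in $m^{cm+o(m)}$ time. Proposition 9 gives $c\le1/2$, and Theorem 6 shows that $c>0$ under ETH.
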